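\documentclass[preprint, authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\zn}{zn}
\newcommand{\E}{\mathbb{E}}

\title{The sharp detection boundary in testing for subsphericity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The classical test for the equality of the $p-k$ smallest eigenvalues of a covariance matrix estimates their squared coefficient of variation $\tau_k$. We determine how large $\tau_k$ must be for any test to detect it from $n$ Gaussian observations. If $k \to \infty$ and $k = o(\min\{n,p\})$, the boundary lies at $\tau_k = C_* k/(n \log^4 k)$, where $C_* \approx 79.9$ is an explicit constant defined through elliptic functions. We also obtain the minimax rate for every $k$ from zero to a constant multiple of $\min\{n,p\}$. Nothing is assumed about $p/n$, the noise variance or the sizes of the spikes. The classical test needs $\tau_k$ to be at least about $2k/n$, and is thus not even rate optimal. The boundary is attained by a goodness-of-fit test for the Marchenko--Pastur equation, which also gives a dimension estimator with an optimal bound on the misfit of the selected model.
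\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Keeping $k$ principal components amounts to claiming that the remaining ones contain only noise. In the Gaussian spiked model this claim is the hypothesis of subsphericity,
\begin{align*}
H_{0k}: \lambda_{k+1} = \cdots = \lambda_p,
\end{align*}
where $\lambda_1 \geq \cdots \geq \lambda_p > 0$ are the eigenvalues of the covariance matrix $\Sigma$. Equivalently, the signal dimension $d$, the number of eigenvalues exceeding $\lambda_p$, is at most $k$. Departure from $H_{0k}$ is customarily measured by
\begin{align*}
\tau_k(\Sigma) := \frac{(p-k)\sum_{j>k} \lambda_j^2}{(\sum_{j>k} \lambda_j)^2} - 1,
\end{align*}
and the classical test statistic is $T_k := \tau_k(S)$, where $S$ is the sample covariance matrix. It goes back to \cite{john} for $k=0$; see \cite{not} for its use in dimension estimation. Building on \cite{lw} and \cite{bd}, its null distribution was derived by \cite{schott} for proportional $n$ and $p$, and by \cite{virta} for $p/n \to 0$ and $p/n \to \infty$. Both take the number of spikes to be fixed and the spikes to diverge. \cite{virta} also gave sufficient conditions for the consistency of the test, and saw in simulations that they are not necessary.

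These results leave open what can be concluded when $H_{0k}$ is accepted. How much structure can remain undetected in the discarded components, and would another test leave less? In Section \ref{sec:theory} we answer both questions. We find the minimax detection boundary, including its constant, for all relative growth rates of $n$ and $p$, and we show that tests based on $T_k$ miss it by a factor of order at least $\log^4 k$. Section \ref{sec:power} presents a test that attains the boundary and applies it to dimension estimation. Section \ref{sec:numerical} evaluates the constant, Section \ref{sec:discussion} discusses limitations, and the appendices contain the proofs.

\section{Minimax testing of subsphericity}\label{sec:theory}

Write $N := \min\{n,p\}$ and $\gamma := p/n$. The first of the following assumptions is in force throughout. In it, $n$ is the sample size if the mean is known, and one less otherwise.

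\begin{assumption}\label{assu:distribution}
The matrix $W := nS$ has the Wishart distribution $\mathcal{W}_p(\Sigma, n)$ for some positive-definite $\Sigma$.
\end{assumption}

\begin{assumption}\label{assu:growth}
The sequences $p = p_n$ and $k = k_n$ satisfy $k \to \infty$ and $k/N \to 0$.
\end{assumption}

A test is a measurable function $\psi$ of $W$ with values in $[0,1]$. Its risk at separation $\rho>0$, and the minimax risk, are
\begin{align*}
R_k(\psi,\rho) := \sup_{\tau_k(\Sigma) = 0} \E_\Sigma \psi + \sup_{n \tau_k(\Sigma) \geq \rho} \E_\Sigma (1-\psi), \qquad R_k(\rho) := \inf_\psi R_k(\psi,\rho).
\end{align*}
The suprema are otherwise unrestricted. In particular, the null hypothesis contains both arbitrarily strong spikes and spikes that are too weak to produce outlying sample eigenvalues \citep{bs}.

Existing optimality theory mainly concerns null hypotheses that have no free spikes. \cite{cm} showed that an identity covariance matrix can be tested at squared Frobenius distance of order $p/n$, which corresponds to $k=0$ and $\rho \asymp 1$. Optimal power against finitely many weak spikes is studied by \cite{omh} and \cite{dobriban}, and against dense alternatives by \cite{hpt}. \cite{cmw} give the order of the smallest spike that permits exact recovery of the rank. The closest result for a large composite null hypothesis is due to \cite{cv}. They test whether a Gaussian mean vector has at most $k$ non-zero entries, and find the squared separation $k/\log k$ in the dense regime. Logarithmic gains also occur in the estimation of Schatten norms of a noisy matrix \citep{tv}, where the moment method of \cite{kv} is used, and \cite{fow} prove lower bounds for spectral problems on quantum states. To our knowledge, not even the order of the boundary for $H_{0k}$ has been known when $k$ grows.

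To state our main result, define
\begin{align}\label{eq:constant}
s_q(\varphi) := 2\pi \sum_{j=1}^\infty \frac{q^j \sin (j\varphi)}{1-q^{2j}}, \qquad C_* := \frac{\pi^6}{16} \sup_{0<q<1} \left\{ \frac{s_q'(0)}{\sinh (\max_\varphi s_q(\varphi))} \right\}^2 .
\end{align}

\begin{theorem}\label{theo:sharp}
Under Assumptions \ref{assu:distribution} and \ref{assu:growth}, as $n \to \infty$,
\begin{enumerate}
\item[i)] $R_k(c k/\log^4 k) \to 1$ if $0<c<C_*$, and
\item[ii)] $R_k(c k/\log^4 k) \to 0$ if $c > C_*$.
\end{enumerate}
\end{theorem}

The boundary does not involve $p$, and $p/n$ may tend to zero or infinity arbitrarily fast. The insensitivity to the regime that \cite{virta} found for one null distribution is thus a property of the testing problem itself. The order of the boundary also persists for bounded $k$ and for $k$ proportional to $N$. Let $\rho_k := (k+1)/\log^4(k+2)$.

\begin{theorem}\label{theo:rate}
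There is an absolute constant $c_0>0$ such that, under Assumption \ref{assu:distribution}, if $N \to \infty$ and $0 \leq k \leq c_0 N$, then $R_k(\rho) \to 1$ when $\rho/\rho_k \to 0$, and $R_k(\rho) \to 0$ when $\rho/\rho_k \to \infty$.
\end{theorem}

The fourth power has the following informal explanation. For a noise variance $\sigma^2$, put
\begin{align}\label{eq:theta}
\theta_j = \theta_j(\sigma) := (\lambda_j/\sigma^2 - 1)/\sqrt{\gamma},
\end{align}
so that $n\tau_k \approx \sum_{j>k} \theta_j^2$ and outliers appear when $\theta_j>1$. Below that threshold the data reveal the power sums of the $\theta_j$, up to errors that do not grow with $n$. Hence $\sum_j f(\theta_j)$ can be estimated with error $o(k)$, roughly, when $f$ is analytic and of size $o(k)$ in the unit disc. To limit the influence of the $k$ free spikes, $f$ must also be bounded on the positive axis. Now, $\artanh \sqrt{\theta}$ maps the disc, slit along $[0,1)$, onto a strip of width $\pi/4$. Such an $f$ can therefore oscillate near zero like $\cos(L\sqrt{\theta})$ with $L = (4/\pi)\log k$, but no faster. Consequently, about $k$ further spikes of size $L^{-2}$ can go unnoticed, and they contribute $kL^{-4}$ to $n\tau_k$.

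The constant comes from the best choice of $f$, which we construct from the discriminant of Lam\'e's equation in \ref{sec:extremal}. The duality between approximation and moment matching behind this argument is due to \cite{lns}, and \cite{cl} used it to obtain a sharp constant in the Gaussian sequence model. Here the sample eigenvalues are dependent and both hypotheses are far from sphericity. We handle this by joining the hypotheses with a path and showing that the gradient of any averaged power function is, up to a small error, one bounded analytic function evaluated at the $\theta_j$ (Lemma~\ref{lem:gradient}).

The classical test has no logarithmic gain, whatever one-sided or two-sided critical values it is given.

\begin{theorem}\label{theo:classical}
Let Assumptions \ref{assu:distribution} and \ref{assu:growth} hold, and let $\psi$ accept $H_{0k}$ exactly when $T_k$ lies in a non-random interval, which may depend on $n$. Then $\liminf R_k(\psi, ck) \geq 1$ for every $0<c<2$.
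\end{theorem}

\section{An optimal test and dimension estimation}\label{sec:power}

Our test asks whether some member of $H_{0k}$ satisfies the empirical version of the equation of \cite{mp}. Fitting this equation at complex points was proposed for spectrum estimation by \cite{elkaroui}. Let $w_1 \geq \cdots \geq w_N$ be the non-zero eigenvalues of $W$. For $\sigma>0$ and $\zeta$ in the upper half-plane $\mathbb{C}^+$, set
\begin{align}\label{eq:zyv}
z := \sigma^2(n+p+\sqrt{np}\,\zeta), \quad y := \sum_{j=1}^N \frac{1}{w_j - z} - \frac{n-N}{z}, \quad v := -\frac{1+\sigma^2 y}{\sqrt{\gamma}\,\sigma^2 y}.
\end{align}
For a real vector $\vartheta$ of any length, define the residual
\begin{align}\label{eq:residual}
\Delta(\zeta;\sigma,\vartheta) := \frac{p(\zeta - v - 1/v)}{(1+\sqrt{\gamma}\,v)^2} - \sum_j \left( \frac{1}{v-\vartheta_j} - \frac{1}{v} \right).
\end{align}
Let $\mathcal{K}_\varepsilon := \{\zeta : |\re \zeta| \leq 1/\varepsilon,\ \varepsilon \leq \im \zeta \leq 1/\varepsilon\}$. The test with parameters $(\varepsilon,b)$ accepts $H_{0k}$ if there are $\sigma>0$ and $\vartheta \in [0,\infty)^k$ such that
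\begin{align}
&\max_{k<j\leq N} |w_j/\sigma^2 - n - p| \leq 3\sqrt{np}, \qquad w_{\lceil N/2 \rceil}/\sigma^2 \geq (n+p)/50, \label{eq:screen}\\
&\max_{\zeta \in \mathcal{K}_\varepsilon} |\Delta(\zeta;\sigma,\vartheta)| \leq b. \label{eq:fit}
\end{align}
Condition \eqref{eq:screen} removes gross departures from the model, and the power near the boundary comes from \eqref{eq:fit}.

\begin{theorem}\label{theo:test}
For every $\delta>0$ there are $\varepsilon>0$ and $C>1$ with the following property. Under Assumption \ref{assu:distribution}, for all $n$, $p$, $\Sigma$ and $1 \leq b \leq N/C$, it holds with probability at least $1-C/b$ that, simultaneously for all $0 \leq k \leq N/C$,
\begin{enumerate}
\item[i)] if $H_{0k}$ is true, then it is accepted, and
\item[ii)] if $H_{0k}$ is accepted, then $n\tau_k(\Sigma) \leq (C_*+\delta)\rho_k + Cb(k+1)^{1-1/C}$.
\end{enumerate}
\end{theorem}

Because the statement is simultaneous in $k$, forward testing needs no correction for multiplicity. Let $\hat{d}$ be the smallest accepted $k \leq N/C$, with $\hat d := \infty$ if there is none.

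\begin{corollary}\label{cor:dimension}
In the setting of Theorem \ref{theo:test}, with probability at least $1-C/b$, we have $\hat d \leq d$ if $d \leq N/C$ and, whenever $\hat d$ is finite,
\begin{align*}
n \tau_{\hat d}(\Sigma) \leq (C_*+\delta)\rho_{\hat d} + Cb(\hat d+1)^{1-1/C}.
\end{align*}
\end{corollary}

Thus $\hat d$ is a lower confidence bound for the dimension, and it comes with a bound on the misfit of the selected model. The latter needs no eigenvalue gap, nor even a spiked $\Sigma$. It is optimal in the following sense. Suppose that an estimator $\tilde d$ exceeds $d$ with probability at most $\alpha$ whenever $d \leq k$. Applying Theorem~\ref{theo:sharp} to the test $1\{\tilde d>k\}$ shows that, under Assumption \ref{assu:growth}, there are $\Sigma$ with $n\tau_k(\Sigma) \geq (C_*-\delta)\rho_k$ for which $\tilde d \leq k$ with probability at least $1-\alpha-o(1)$.

\section{Numerical values}\label{sec:numerical}

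Let $C(q)$ be the expression for $C_*$ in \eqref{eq:constant} without the supremum. For each $q$, the proof of Theorem \ref{theo:sharp} produces undetectable alternatives with $n\tau_k$ arbitrarily close to $C(q)k/\log^4 k$. They are themselves spiked, with $d/k \to 1+1/\sinh^2(\max s_q)$. Table \ref{tab:values} lists values obtained by summing the series in \eqref{eq:constant}; no proof depends on them. The maximum occurs near $q=0.136$, where the alternative has almost twice as many spikes as $H_{0k}$ allows.

\begin{table}[ht]
\caption{The undetectable separation $C(q)$ and the relative dimension of the corresponding alternative.}
\label{tab:values}
\centering
\begin{tabular}{lccccc}
\hline
$q$ & 0.05 & 0.10 & 0.136 & 0.20 & 0.30 \\
\hline
$C(q)$ & 71.0 & 78.2 & 79.9 & 74.2 & 46.2 \\
$d/k$ & 10.7 & 3.13 & 1.99 & 1.30 & 1.05 \\
\hline
\end{tabular}
\end{table}

The ratio of the leading terms in Theorems \ref{theo:classical} and \ref{theo:sharp} is $2\log^4(k)/C_*$. It exceeds one from $k=13$ onwards and is about $11$ at $k=100$. These figures ignore lower-order terms and are not finite-sample power comparisons.

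\section{Discussion}\label{sec:discussion}

We have located the detection boundary for subsphericity in every high-dimensional regime. Each freely fitted component raises the undetectable value of $\tau_k$ by about $C_*/(n\log^4 k)$, compared with at least $2/n$ for the classical test. The null matrices in the lower bound all have unit noise variance, so knowledge of $\sigma^2$ would not move the boundary.

Some questions remain. When $k$ is bounded or proportional to $N$ we obtain only the rate, and values of $k$ close to $N$ are not covered. The constants in Theorem \ref{theo:test} are not explicit, so practical use of the test would require calibrating $\varepsilon$ and $b$, which we have not attempted. Finally, all results are for Gaussian data.

\appendix

\section{An extremal entire function}\label{sec:extremal}

The function $g_t$ below is an entire analogue of the Zolotarev polynomials \citep{achieser}. Part \textit{i)} of the lemma is used for the upper bound and part \textit{ii)} for the lower bound.

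\begin{lemma}\label{lem:extremal}
For every $t>0$ there are $\kappa_t>0$ and entire functions $g_t, Q_t$, real on $\mathbb{R}$, with the following properties.
\begin{enumerate}
\item[i)] We have $g_t(0)=g_t'(0)=0$, $g_t(x) \geq (\min\{x,t\})^2$ on $\mathbb{R}$, $g_t(x)/x^2 \to \infty$ as $x \to -\infty$, and $|g_t(x)| \leq (t^2+\kappa_t)e^{|\im \sqrt{x}|}$ on $\mathbb{C}$.
\item[ii)] We have $Q_t(0)=1$, and the zeros of $Q_t$ are simple and form a sequence $t=x_0<x_1<\cdots$. The value $g_t(x_j)$ is $t^2$ for even $j$ and $t^2+\kappa_t$ for odd $j$. For some $c_t \neq 0$, as $|x| \to \infty$,
\begin{align}\label{eq:Q}
\sqrt{x}\,Q_t(x) = c_t \sin\sqrt{x} + \mathcal{O}(|x|^{-1/2}e^{|\im\sqrt{x}|}).
\end{align}
\item[iii)] The number $\kappa := \sup_t \kappa_t$ is finite, and $C_* = (\pi/4)^4\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:extremal}]
Let $V$ be real, smooth and $1$-periodic, and let $\mathcal{D}(x)$ be half the trace of the monodromy matrix of $-u''+Vu=xu$. The following facts are classical \citep{mw,kp}. The function $\mathcal{D}$ is entire, with
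\begin{align*}
\mathcal{D}(x) = \cos\sqrt{x} + \mathcal{O}\Big(\frac{e^{|\im\sqrt{x}|}}{|x|^{1/2}}\Big), \qquad \mathcal{D}'(x) = -\frac{\sin\sqrt{x}}{2\sqrt{x}} + \mathcal{O}\Big(\frac{e^{|\im\sqrt{x}|}}{|x|}\Big).
\end{align*}
To the right of the smallest solution of $\mathcal{D}=1$, the set $\{|\mathcal{D}| \geq 1\}$ is a sequence of disjoint compact intervals, called gaps, which may be single points. On the $j$th gap $\mathcal{D}$ has the sign $(-1)^j$. Each gap contains one simple zero of $\mathcal{D}'$, and $\mathcal{D}'$ has no other zeros in $\mathbb{C}$.

For $0<m<1$, let $K$ and $E$ be the complete elliptic integrals, $q$ the nome, and $\sn$ and $\zn$ Jacobi's elliptic sine and zeta functions with parameter $m$. Take $V(s) = 4K^2\{2m \sn^2(2Ks) - m - E/K\}$. This is Lam\'e's equation of order one, for which all gaps but the first are single points \citep[Chapter 7]{mw}. By Hermite's solution \citep[Section 23.71]{ww}, the first gap and the values of $\mathcal{D}$ on it are
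\begin{align*}
x = 4K^2 \zn'(\alpha), \qquad \mathcal{D}(x) = -\cosh\{2K\zn(\alpha)\}, \qquad 0 \leq \alpha \leq K.
\end{align*}
The right end of this gap is $t := 4K^2\zn'(0) = 4K(K-E)$, which increases from $0$ to $\infty$ with $m$. The zero of $\mathcal{D}'$ in it is $x=0$, and $\mathcal{D}(0) = -\cosh (2h)$ with $h := K\max \zn$. Let $x_1<x_2<\cdots$ be the other gaps, so that $\mathcal{D}(x_j) = (-1)^{j+1}$, and define
\begin{align*}
\kappa_t := t^2/\sinh^2 h, \qquad g_t := t^2 + \kappa_t(1+\mathcal{D})/2 .
\end{align*}
Then $g_t(0)=g_t'(0)=0$, $g_t(t)=t^2$ and $t^2 \leq g_t \leq t^2+\kappa_t$ on $[t,\infty)$. Hadamard's theorem gives $g_t'(x) = ax\prod_{j\geq1}(1-x/x_j)$, where $a>0$ since $g_t(t)>0$. Hence
\begin{align*}
g_t(x)/x^2 = a\int_0^1 s \prod_{j \geq 1}(1-sx/x_j)\,ds
\end{align*}
decreases from $\infty$ to $1$ on $(-\infty,t]$, and $g_t$ increases on $[0,t]$. The function $g_t(x^2)$ has exponential type one and is bounded by $t^2+\kappa_t$ on $\mathbb{R}$, so the Phragm\'en--Lindel\"of theorem completes \textit{i)}. Part \textit{ii)} holds with $Q_t(x) := (1-x/t)g_t'(x)/(ax)$.

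The Fourier series of the zeta function is $K\zn(\alpha) = s_q(\pi\alpha/K)$. Thus $h = \max s_q$ and $t = 4\pi s_q'(0)$, which gives $C_* = (\pi/4)^4\kappa$. With $a_1 := 2\pi q/(1-q^2)$ denoting the first Fourier coefficient, we have $h \geq \pi a_1/4$ and $s_q'(0) \leq a_1/(1-q)^2$. Hence $\kappa<\infty$.
\end{proof}

\section{Proofs}\label{sec:proofs}

Put $M := \max\{n,p\}$ and $\beta := \sqrt{N/M}$, so that $\sqrt{np} = \beta M$. We may assume that $N$ exceeds any given constant. Constants $c, C$ may change from line to line but never depend on $n,p,k$ or $\Sigma$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

When only eigenvalues matter we take $\Sigma$ diagonal and write $W = \Sigma^{1/2}ZZ'\Sigma^{1/2}$, where $Z$ is a $p \times n$ standard Gaussian matrix with rows $u_1',\ldots,u_p'$. The $w_j$ are then the non-zero eigenvalues of $B := \sum_j \lambda_j u_ju_j'$. We use two standard bounds, valid for all $n$, $p$ and $x>0$.
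\begin{enumerate}
\item[(G1)] With probability at least $1-2e^{-x^2/2}$, the $N$ singular values of $Z$ are within $\sqrt{N}+x$ of $\sqrt{M}$ \citep{ds}.
\item[(G2)] For a non-negative diagonal $\Lambda$, with probability at least $1-2e^{-x}$,
\begin{align*}
\|Z'\Lambda Z - \tr(\Lambda) I_n\| \leq C\{\|\Lambda\|_F\sqrt{n+x} + \|\Lambda\|(n+x)\}.
\end{align*}
This is Lemma 1 of \cite{lm}, applied on a $1/4$-net of the unit sphere.
\end{enumerate}
The lower bounds rest on the following lemma. Its proof uses cycle statistics, which \cite{bm} employed for finitely many spikes.

\begin{lemma}\label{lem:gradient}
For each $r \in (0,1)$ there are $\varepsilon, C>0$ such that the following holds for $N \geq C$. Let $\Psi(\theta)$ be the power of a test at $O\{I_p+\sqrt{\gamma}\diag(\theta)\}O'$, averaged over a Haar orthogonal $O$. Suppose that $-\varepsilon/(1+\sqrt{\gamma}) \leq e \leq 0$, that $\theta \in [e,r]^p$, and that at least $(1-\varepsilon)p$ coordinates of $\theta$ equal $e$. Then there is a polynomial $P$, bounded by $C$ on the complex disc $|x| \leq r$, such that
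\begin{align*}
|\partial_j\Psi(\theta) - P(\theta_j)| \leq N^{-3}, \qquad j=1,\ldots,p.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gradient}]
Rescaling the data replaces $\theta_j$ by $(\theta_j-e)/(1+\sqrt{\gamma}e)$. After slightly increasing $r$, we may thus assume $e=0$. Averaging the test over rotations, we may also assume that it is an invariant test $\psi$. Let $h := \sqrt{\gamma}\theta$, $\lambda_j := 1+h_j$, $\mathcal{I} := \{j: h_j=0\}$ and $p_0 := |\mathcal{I}|$. Let $m := \lceil C_1\log N\rceil$, where $C_1 = C_1(r)$ is large.

The power of $\psi$ at $I_p+\diag(h)$ is a smooth symmetric function of $h$. Interpolating its derivatives at the finitely many permutations of the given $h$, and symmetrizing, we find a symmetric polynomial that agrees with it to order $m+1$ at these points. Write this polynomial as a polynomial $\Pi$ in the first $p$ power sums. Since eigenvalues are Lipschitz functions of a symmetric matrix,
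\begin{align}\label{eq:jet}
\E_{I_p+H}\psi = \Pi(\tr H,\ldots,\tr H^p) + \mathcal{O}(\|H-\diag (h)\|^{m+2})
\end{align}
as $H \to \diag(h)$, with $n$ and $p$ fixed. Let $f(x) := \sum_{i} i x^{i-1}\partial_i\Pi$, where the derivatives are taken at the power sums of $h$. Then $\partial_j\Psi(\theta) = \sqrt{\gamma}f(h_j)$ for all $j$.

We next express the divided differences of $f$ as expectations. Take distinct indices $i_1,\ldots,i_\ell$ with $\ell \leq m+1$, put $i_{\ell+1} := i_1$, and let
\begin{align*}
H = \diag(h) + \sum_{a=1}^\ell t_a (e_{i_a}e_{i_{a+1}}' + e_{i_{a+1}}e_{i_a}'),
\end{align*}
where the $e_i$ are the coordinate vectors. Apply $\partial_{t_1}\cdots\partial_{t_\ell}$ at $t=0$ to \eqref{eq:jet}. Expand $\tr H^i$ over closed walks. Its derivative with respect to a non-empty proper subset of the $t_a$ vanishes, because no closed walk uses exactly those edges once each. The full derivative counts the walks going once around the cycle, in either direction. It equals $2i$ times the complete homogeneous polynomial of degree $i-\ell$ in $h_{i_1},\ldots,h_{i_\ell}$, which is twice the divided difference of $ix^{i-1}$ at these points. The right-hand side of \eqref{eq:jet} thus gives $2f[h_{i_1},\ldots,h_{i_\ell}]$.

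On the left-hand side, $\partial_{t_a}$ acts on the Gaussian density of the data as $\nabla_{i_a}\cdot\nabla_{i_{a+1}}$, where $\nabla_i$ is the gradient in the $i$th row. The Hessian of the density of that row, divided by the density, is $Y_i/\lambda_i$ with $Y_i := u_iu_i'-I_n$. Therefore
\begin{align}\label{eq:cycle}
2\lambda_{i_1}\cdots\lambda_{i_\ell}\, f[h_{i_1},\ldots,h_{i_\ell}] = \E\{\psi \tr(Y_{i_1}\cdots Y_{i_\ell})\}.
\end{align}

Traces with different index sets are orthogonal, as the $Y_i$ are independent and centered. For a fixed index set we claim that
\begin{align}\label{eq:gram}
\sum_{\pi} \E\{\tr(Y_1\cdots Y_\ell)\tr(Y_{\pi(1)}\cdots Y_{\pi(\ell)})\} \leq 2\ell\, n(n+2)\cdots(n+2\ell-2),
\end{align}
where $\pi$ runs over all permutations, and that $2\ell$ can be replaced by $2$ if $\pi(1)=1$ is required. Indeed, $\E (Y_{i})_{ab}(Y_{i})_{cd} = \delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$ identifies the two index positions of $Y_i$ in the second trace with those in the first, in one of two ways. After these choices, the second trace defines a perfect matching of the $2\ell$ positions of the first. The contribution is $n$ raised to the number of loops that this matching forms with the matching defined by the first trace. The matching, together with $\pi(1)$ and the choice made there, determines $\pi$ and all other choices. By Isserlis' theorem, the sum of the contributions of all perfect matchings is $\E(\chi^2_n)^\ell = n(n+2)\cdots(n+2\ell-2)$. This proves the claim.

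Now average \eqref{eq:cycle} over all ordered $\ell$-tuples from $\mathcal{I}$, and use $|\psi| \leq 1$, the Cauchy--Schwarz inequality and \eqref{eq:gram}. Do the same for the $(m+1)$-tuples that start with a fixed $j \notin \mathcal{I}$ and continue in $\mathcal{I}$. Writing $0^\ell$ for $\ell$ zeros and $a^2 := \gamma(n+2m)/(p_0-m)$, we get
\begin{align*}
\gamma^{\ell/2}|f[0^\ell]| \leq \sqrt{\ell}\,a^\ell \quad (\ell \leq m), \qquad \gamma^{m/2}|f[h_j,0^m]| \leq a^m\sqrt{n+2m}/\lambda_j .
\end{align*}
For small $\varepsilon$ and large $N$ we have $a \leq r^{-1/2}$. Then $P(x) := \sum_{\ell=1}^m \gamma^{\ell/2}f[0^\ell]x^{\ell-1}$ is bounded by $C$ on $|x| \leq r$. For $j \in \mathcal{I}$ we have $\partial_j\Psi(\theta) = P(0)$. For other $j$, Newton's formula and $h_j/\lambda_j \leq \min\{1,\sqrt{\gamma}\}$ give
\begin{align*}
|\partial_j\Psi(\theta)-P(\theta_j)| = \sqrt{\gamma}\,h_j^m|f[h_j,0^m]| \leq C r^{(m-1)/2}\sqrt{N} \leq N^{-3},
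\end{align*}
provided that $C_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sharp}]
Part \textit{ii)} follows from Theorem \ref{theo:test}, proved independently below, with $\delta<c-C_*$ and $b=\log k$.

For part \textit{i)}, fix $t>0$ and $r \in (0,1)$ with $r^2(\pi/4)^4\kappa_t>c$, and write $g=g_t$ and $Q=Q_t$. Constants may depend on $t$ and $r$. We construct a path $\theta(s)$, $0 \leq s \leq 1$, from the null hypothesis to the alternative along which every averaged power function is almost constant. Put
\begin{align*}
L := (4/\pi)\log k, \quad D := \lceil C_2\log k\rceil, \quad J := \lceil\sqrt{k}\rceil, \quad k_0 := k-DJ,
\end{align*}
where $C_2$ is so large that $k^2r^{D/2} \to 0$. Note that $k_0/k \to 1$.

\textit{Step 1: a path of measures.} By \eqref{eq:Q}, Rouch\'e's theorem and Cauchy's estimate, $x_j \asymp (j+1)^2$ and $|Q'(x_j)| \asymp 1/x_j$. The weights $\omega_j := 1/(x_j^2|Q'(x_j)|)$ are therefore summable. Let $\Omega_0$ and $\Omega_1$ be their sums over even and odd $j$. The function $g(x)/\{x^2Q(x)\}$ is regular at zero and is $\mathcal{O}(|x|^{-3/2})$ on the circles $|x| = \pi^2(i+1/2)^2$, $i \in \mathbb{N}$, so its residues sum to zero. As $Q'(x_j)$ has the sign $(-1)^{j+1}$, this means that
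\begin{align}\label{eq:balance}
\Omega_0/\Omega_1 = 1+\kappa_t/t^2 .
\end{align}
Let $\eta := k_0/\{(p-k)\Omega_1\}$, which satisfies $(1+\sqrt{\gamma})\eta \leq Ck/N \to 0$. Define the non-negative measures
\begin{align*}
\nu_s := \frac{p-k}{Q(-s\eta)}\,\delta_{-s\eta} + \frac{k_0}{\Omega_1}\sum_{j \geq 0}\omega_j\left(1\{j \text{ odd}\} + (-1)^j\frac{sx_j}{x_j+s\eta}\right)\delta_{x_j}.
\end{align*}
For $F$ smooth and bounded on $[-\eta,\infty)$, differentiation gives
\begin{align}\label{eq:flow}
\frac{d}{ds}\int F\,d\nu_s = -\frac{k_0}{\Omega_1}\bigg\{\Big(\frac{F}{Q}\Big)'(-s\eta) + \sum_{j \geq 0}\frac{F(x_j)}{(x_j+s\eta)^2Q'(x_j)}\bigg\}.
\end{align}
For analytic $F$, the expression in braces is the sum of the residues of $F(x)/\{(x+s\eta)^2Q(x)\}$. Taking $F=1$ and using the same circles shows that $\nu_s$ has the constant mass $p-k+k_0 = p-DJ$.

Let $\Theta(x) := r\tanh^2(\sqrt{x}/L)$. This function is analytic and bounded by $r$ on the parabolic region $|\im\sqrt{x}| \leq \pi L/4$, and it is increasing on the real points of the region. Let $\mu_s$ be the image of $\nu_s$ under $\Theta$. On the boundary of the region, \eqref{eq:Q} gives $|Q(x)| \geq k|x|^{-1/2}/C$, because $e^{\pi L/4}=k$. The integral of $|x|^{-3/2}$ over that boundary is $8/L$. Apply the residue theorem to \eqref{eq:flow} with $F=\Theta^\ell$, closing the contour along $\re\sqrt{x} = \pi(i+1/2)$ and letting $i \to \infty$. This gives
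\begin{align}\label{eq:moments}
\left|\frac{d}{ds}\int x^\ell\,d\mu_s\right| \leq \frac{Cr^\ell}{L}, \qquad \ell \geq 1 .
\end{align}

\textit{Step 2: from measures to eigenvalues.} Let $q_s$ be the non-increasing quantile function of $\mu_s$ on $(0,p-DJ)$, and put $\theta_i(s) := \int_{i-1}^i q_s(u)\,du$ for $i \leq p-DJ$. Applying \eqref{eq:flow} to Lipschitz functions of $\Theta$ shows that the Wasserstein distance $\int|q_s-q_{s'}|$ is at most $Ck|s-s'|$. Hence the $\theta_i$ are Lipschitz, and $\sum_i|\theta_i'(s)| \leq Ck$ almost everywhere. Moreover, the distribution functions of $\mu_s$ and $\sum_i\delta_{\theta_i(s)}$ differ by at most one.

The remaining $DJ$ coordinates will cancel this rounding error. Let $\mathcal{T}_\ell$ be the Chebyshev polynomial for $[0,r]$, so that $\mathcal{T}_\ell\{r(1+\cos\varphi)/2\} = \cos(\ell\varphi)$, and let
\begin{align*}
\epsilon_\ell(s) := \int \mathcal{T}_\ell\,d\mu_s - \sum_{i \leq p-DJ}\mathcal{T}_\ell\{\theta_i(s)\}, \qquad \ell=1,\ldots,D .
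\end{align*}
Since $D^2|\Theta(-\eta)| \to 0$, on $[\Theta(-\eta),r]$ the polynomial $\mathcal{T}_\ell$ has total variation at most $3\ell$ and derivative at most $C\ell^2$ in absolute value. Thus $|\epsilon_\ell| \leq 3\ell$ and $|\epsilon_\ell'| \leq Ck\ell^2$.

Define $\Phi:\mathbb{R}^D \to \mathbb{R}^D$ by $\Phi_\ell(\varphi) := \ell^{-1}\sum_{i=1}^D\cos(\ell\varphi_i)$, and let $\varphi^0_i := i\pi/(D+1)$. The Jacobian $(-\sin(\ell\varphi_i^0))_{\ell,i}$ is $a := \sqrt{(D+1)/2}$ times an orthogonal matrix. Within distance $1/(4D)$ of $\varphi^0$, the Jacobian changes by at most $\sqrt{D}/4 \leq a/2$ in norm. By the contraction principle, $\Phi$ has a $(2/a)$-Lipschitz inverse on the ball of radius $a/(8D)$ around $\Phi(\varphi^0)$. As $3\sqrt{D}/J<a/(8D)$ for large $k$, we can solve
\begin{align*}
\Phi_\ell\{\varphi(s)\} = \Phi_\ell(\varphi^0)+\epsilon_\ell(s)/(\ell J), \qquad \ell=1,\ldots,D,
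\end{align*}
with $\|\varphi'(s)\| \leq CkD/J$. Let the remaining coordinates of $\theta(s)$ be the $D$ numbers $r\{1+\cos\varphi_i(s)\}/2$, each repeated $J$ times. Then $\sum_{i \leq p}F\{\theta_i(s)\}-\int F\,d\mu_s$ is constant in $s$ for every polynomial $F$ of degree at most $D$. Also, $\sum_{i \leq p}|\theta_i'(s)| \leq CkD^{3/2} \leq k^2$.

\textit{Step 3: the power along the path.} The atoms of $\nu_s$ at the points $x_j$ have total mass at most $Ck$. Hence at least $p-Ck$ coordinates of $\theta(s)$ equal its minimum $\Theta(-s\eta)$. Lemma \ref{lem:gradient} therefore applies at each $\theta(s)$, with $\sqrt{r}$ in place of $r$. By Cauchy's estimate, the coefficient of $x^{\ell-1}$ in the resulting polynomial is at most $Cr^{-\ell/2}$ in absolute value. The sum $|\sum_i\theta_i^{\ell-1}\theta_i'|$ is at most $Cr^\ell/L$ for $\ell \leq D$, by \eqref{eq:moments} and Step 2, and at most $k^2r^{\ell-1}$ for $\ell>D$. Thus, for almost every $s$ and uniformly over all tests,
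\begin{align*}
\left|\frac{d}{ds}\Psi\{\theta(s)\}\right| \leq \frac{C}{L}+Ck^2r^{D/2}+\frac{k^2}{N^3} \to 0 .
\end{align*}

\textit{Step 4: the endpoints.} Let $\Sigma(s) := I_p+\sqrt{\gamma}\diag\{\theta(s)\}$. All coordinates of $\theta(0)$ are non-negative, and at most $k_0+DJ=k$ are positive. Hence $\tau_k\{\Sigma(0)\}=0$.

By \eqref{eq:balance}, at least $k\{1+\kappa_t/t^2+o(1)\}$ coordinates of $\theta(1)$ are at least $\Theta(t) \sim rt/L^2$. Among the $p-k$ smallest coordinates, at least $k\{\kappa_t/t^2+o(1)\}$ are therefore this large, and at least $p-Ck$ are non-positive. The mean of the corresponding eigenvalues is $1+\mathcal{O}(k/N)$. Writing their variance as $(p-k)^{-2}\sum_{k<i<j}(\lambda_i-\lambda_j)^2$ gives
\begin{align*}
n\tau_k\{\Sigma(1)\} \geq \{1+o(1)\}\,r^2\kappa_t k/L^4 \geq ck/\log^4k
\end{align*}
for large $n$. Both hypotheses are rotation invariant, so every test has risk at least $\Psi\{\theta(0)\}+1-\Psi\{\theta(1)\} = 1-o(1)$. The test $\psi=0$ has risk one, which completes the proof.
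\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:rate}]
Take $\delta=1$ in Theorem \ref{theo:test} and $c_0 := 1/(2C)$. The bound in its part \textit{ii)} is $\mathcal{O}(b\rho_k)$. If $\rho/\rho_k \to \infty$, it thus suffices to let $b \to \infty$ slowly enough.

Let $\rho/\rho_k \to 0$. The lower bound will use the rotations of two matrices in dimension $p-k+k'$, for a hypothesis $H_{0k'}$ with $k' \leq k$. Appending $k-k'$ independent variables, with a variance exceeding all eigenvalues of both matrices, turns $\tau_{k'}$ into $\tau_k$ and adds no information. It is thus enough to treat the smaller problem. By passing to subsequences, we may assume that $k \to \infty$ or that $k$ is bounded.

In the first case, choose $k' \to \infty$ with $k'=o(k)$ and $\rho=o(k'/\log^4k')$, and use the pair constructed for Theorem \ref{theo:sharp}. In the second case $\rho \to 0$. Choose $k'=0$ and $\theta(s) = (2s\sqrt{\rho},0,\ldots,0)$. At $s=1$ we have $n\tau_0 \sim 4\rho$, and by Lemma~\ref{lem:gradient} the averaged power changes by $\mathcal{O}(\sqrt{\rho})$ along the path.
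\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:classical}]
Let $U$ be the squared coefficient of variation of $w_{k+1},\ldots,w_N$. The statistic $G := \{(M-k)U-(N-k)\}/k$ is an increasing affine function of $T_k$. Fix $a \in [0,2)$ and put $h := \sqrt{ak/n}$. Let $\Sigma$ have $\lfloor p/2\rfloor$ eigenvalues equal to each of $1 \pm h$, and one equal to $1$ if $p$ is odd. Then $n\tau_k(\Sigma) = \{a+o(1)\}k$. We show that $G \to_p a-2$.

Put $X_j := (w_j-M)/\sqrt{np}$ for $j \leq N$. Replacing $\Sigma$ by $I_p$, with $Z$ fixed, changes every $w_j$ by at most $h\|Z\|^2$. If $p>n$, (G2) applied to each half of the rows also bounds the change by a variable of order $h\sqrt{np}$. In either case the largest change in the $X_j$ tends to zero in every $L^r$. By (G1), $\max_j|X_j|$ has bounded moments. By (G1) and the limiting spectral laws of \cite{mp} and \cite{by}, both $X_1$ and $X_k$ equal $2+\beta+o_p(1)$.

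We have $\E\tr W=np$ and $\mathrm{Var}(\tr W)=2n\tr\Sigma^2$, so $\sum_jX_j=\mathcal{O}_p(1)$. The formula $\E\tr W^2 = n(n+1)\tr\Sigma^2+np^2$ gives $\E\sum_jX_j^2 = N+ak+o(k)$. The Gaussian Poincar\'e inequality bounds the variance of this sum by $C(np)^{-2}\E\sum_jw_j(w_j-M)^2 = \mathcal{O}(1)$. Hence the mean $\bar X$ and the variance $V$ of $X_{k+1},\ldots,X_N$ are, up to $o_p(k/N)$,
\begin{align*}
\bar X = -(2+\beta)k/N, \qquad V = 1+\{1+a-(2+\beta)^2\}k/N .
\end{align*}
Substituting into $U=\beta^2V/(1+\beta\bar X)^2$ gives $(M-k)U = N+(a-3)k+o_p(k)$, as claimed.

Next let $k$ spikes tend to infinity, with unit noise variance and $n,p$ fixed. The last $n-k$ eigenvalues of $B$ converge to those of the compression of $\sum_{j>k}u_ju_j'$ to the orthogonal complement of $u_1,\ldots,u_k$. This compression is $\mathcal{W}_{n-k}(I_{n-k},p-k)$, and the same moment bounds, with no eigenvalues removed, give $kG=\mathcal{O}_p(1)$ for it. Thus $G \to_p 0$ along a null sequence with sufficiently large spikes.

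We now have null sequences with $G \to_p -2$ and $G \to_p 0$ and, for $c<a<2$, alternatives with $G \to_p a-2 \in (-2,0)$. An interval either contains a small fixed neighbourhood of $a-2$, or misses a fixed neighbourhood of one of $-2$ and $0$. In each case one of the error probabilities is $1-o(1)$.
\end{proof}

The proof of Theorem \ref{theo:test} requires three lemmas. Let $j_0 := \lceil N/4\rceil$. Given $A \geq 1$, call $\sigma$ \textit{regular} for $\Sigma$ if the numbers \eqref{eq:theta} satisfy
\begin{align}\label{eq:regular}
\max_{j \geq j_0}|\theta_j| \leq A, \quad \sum_{j \geq j_0}\theta_j^2 \leq AN, \quad \Big|\sum_{j \geq j_0}\theta_j\Big| \leq AN, \quad \lambda_{j_0} \geq \sigma^2/A .
\end{align}
This is a non-random property.

\begin{lemma}\label{lem:screen}
There is an absolute constant $A$ such that, for every $\Sigma$, with probability at least $1-Ce^{-cN}$, the following hold for all $k \leq N/20$.
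\begin{enumerate}
\item[i)] If $H_{0k}$ is true, then \eqref{eq:screen} holds with $\sigma^2=\lambda_p$.
\item[ii)] Every $\sigma$ satisfying \eqref{eq:screen} is regular and has $\max_{j>k}|\theta_j(\sigma)| \leq A$.
\end{enumerate}
Moreover, any two regular values satisfy $|\sigma_1^2/\sigma_2^2-1| \leq C\beta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:screen}]
Each event used below has probability at least $1-Ce^{-cN}$ and does not depend on $\sigma$ or $k$. By homogeneity we write the argument for $\sigma=1$.

Under $H_{0k}$, each $w_j$ is at least the $j$th eigenvalue of $Z'Z$, and $w_{k+1} \leq \|Z\|^2$. Part \textit{i)} follows from (G1), applied to $Z$ with $x=\sqrt{N}/5$, and to an $M \times \lceil N/2\rceil$ submatrix of $Z$ or $Z'$ with $x=\sqrt{N}/20$.

For \textit{ii)}, the last condition in \eqref{eq:regular} follows from $w_{\lceil N/2\rceil} \leq \lambda_{j_0}\|Z\|^2 \leq C\lambda_{j_0}M$. Suppose that $p \leq n$. Applying (G1) to the first $\lfloor p/18\rfloor$ rows of $Z$ and to its last row gives
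\begin{align*}
w_{k+1} \geq \lambda_{k+1}(\sqrt{n}-\sqrt{p}/2)^2, \qquad w_N \leq \lambda_p\|u_p\|^2 \leq \lambda_p(\sqrt{n}+\sqrt{p})^2 .
\end{align*}
With \eqref{eq:screen}, these yield $\theta_{k+1} \leq C$ and $\theta_p \geq -C$. The other conditions follow since $p=N$.

Suppose that $p>n$. Split $Z=(Z_1,Z_2)$, where $Z_1$ has $n_1 := \lfloor n/8\rfloor$ columns. By \eqref{eq:screen}, the $(k+1)$th singular value of $B-(n+p)I_n$ is at most $3\sqrt{np}$. The same then holds for its off-diagonal block $Z_1'\Sigma Z_2$. This block equals $(Z_1'\Sigma^2Z_1)^{1/2}\tilde Z$, where $\tilde Z$ is an $n_1 \times (n-n_1)$ standard Gaussian matrix. By (G1), the singular values of $\tilde Z$ are at least $\sqrt{n}/2$. Hence the $(k+1)$th singular value of $\Sigma Z_1$ is at most $6\sqrt{p}$.

The first $\lfloor n/18\rfloor$ rows of $Z_1$ have singular values at least $\sqrt{n}/10$, so $\lambda_{k+1} \leq 60\sqrt{\gamma}$. Thus $-1 \leq \theta_j \leq 60$ for $j>k$. Let $\Lambda$ be $\Sigma$ with its first $j_0-1$ diagonal entries replaced by zero. By (G2), applied to $Z_1'\Lambda^2Z_1$,
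\begin{align*}
36p \geq \|\Lambda\|_F^2 - C(\sqrt{n}\,\lambda_{j_0}\|\Lambda\|_F+n\lambda_{j_0}^2),
\end{align*}
so that $\|\Lambda\|_F^2 \leq Cp$. This gives the second condition in \eqref{eq:regular}. By Weyl's inequalities, $w_N$ lies between the extreme eigenvalues of $Z'\Lambda Z$. Therefore (G2) and \eqref{eq:screen} give $|\tr\Lambda-p| \leq C\sqrt{np}$, which implies the third condition.

Finally, for a regular $\sigma$, the mean of $\lambda_{j_0},\ldots,\lambda_p$ is within $2A\beta\sigma^2$ of $\sigma^2$. This proves the last claim if $\beta \leq 1/(4A)$. Otherwise $\gamma$ is bounded, and the claim follows from $1/A \leq \lambda_{j_0}/\sigma^2 \leq 1+A\sqrt{\gamma}$.
\end{proof}

The next lemma uses the leave-one-out method of \cite{sb}. What we need is an error bound that is uniform in $\gamma$ and in the leading eigenvalues.

\begin{lemma}\label{lem:equation}
For each compact $\mathcal{K} \subset \mathbb{C}^+$ there is $C$ such that, for $N \geq C$ and every regular $\sigma$, we have $\E\max_{\zeta \in \mathcal{K}}|\Delta\{\zeta;\sigma,\theta(\sigma)\}| \leq C$.
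\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:equation}]
Put $a_j := 1/\lambda_j$. Substituting \eqref{eq:theta} and \eqref{eq:zyv} into \eqref{eq:residual} gives
\begin{align}\label{eq:F}
\Delta\{\zeta;\sigma,\theta(\sigma)\} = \sigma^2\sqrt{\gamma}\,y^2F(y), \qquad F(x) := z+\frac{n}{x}-\sum_{j=1}^p\frac{1}{x+a_j}.
\end{align}
Assume $\sigma=1$. Since $\Delta$ is analytic in $\zeta$, the mean value inequality reduces the claim to a bound on $\E|\Delta|$ that is uniform over $\zeta$ in compact sets. Write $X \prec a$ if, for each fixed $r$, we have $(\E|X|^r)^{1/r} \leq C_ra$ for all large $N$. By H\"older's inequality such bounds can be multiplied. We repeatedly use
\begin{align}\label{eq:angle}
|x+a| \geq |a|\im x/|x|, \qquad x \in \mathbb{C}^+,\ a \in \mathbb{R}.
\end{align}

\textit{Step 1: preliminary bounds.} Note that $y=\tr(B-z)^{-1}$. Define
\begin{align*}
R_j := (B-\lambda_ju_ju_j'-z)^{-1}, \quad y^{(j)} := \tr R_j, \quad y_j := u_j'R_ju_j, \quad \bar y := \E y .
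\end{align*}
We have $\im z \geq c\beta M$ and, by \eqref{eq:angle}, $|z| \geq cM$. If $p \leq n$, then also $|1-(n-p)/z| \leq C\beta$. Treating the $n-N$ zero eigenvalues separately gives the deterministic bounds
\begin{align}\label{eq:deterministic}
\|R_j\| \leq \frac{C}{\beta M}, \qquad \|R_j\|_F^2 \leq \frac{C}{M}, \qquad |x+1\{p \leq n\}| \leq C\beta \quad (x=y,y^{(j)},\bar y).
\end{align}

Regularity implies $\max_{j_0 \leq i \leq N}|w_i-n-p| \prec \sqrt{np}$. For $p \leq n$ this follows from (G1), since these $w_i$ lie between $\lambda_p$ times the smallest and $\lambda_{j_0}$ times the largest eigenvalue of $ZZ'$. For $p>n$ it follows from (G2), since they lie between the extreme eigenvalues of the matrix $Z'\Lambda Z$ in the previous proof. By interlacing, the same bound holds for the eigenvalues of $B-\lambda_ju_ju_j'$ with indices $j_0,\ldots,N-1$. The squared length of the projection of $u_j$ on the corresponding eigenvectors is $\chi^2_{N-j_0}$, whose reciprocal is $\prec 1/N$. Hence
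\begin{align}\label{eq:imaginary}
1/\im x \prec 1/\beta \qquad (x=y,y^{(j)},y_j,\bar y).
\end{align}
Let $d_j := 1/\beta$ if $p \leq n$, and $d_j := \min\{\lambda_j,1/\beta\}$ if $p>n$. Regularity gives $\sum_jd_j^2 \leq CM$. For the same four values of $x$,
\begin{align}\label{eq:denominator}
1/|x+a_j| \prec d_j .
\end{align}
Indeed, the bound $1/\beta$ is \eqref{eq:imaginary}. For $p>n$, the bound $\lambda_j$ follows from \eqref{eq:angle}, \eqref{eq:imaginary} and $x \prec \beta$.

\textit{Step 2: fluctuations.} The vector $u_j$ is independent of $R_j$. Moment bounds for Gaussian quadratic forms and \eqref{eq:deterministic} give $|\tr R_j^2| \leq C/M$ and
\begin{align*}
y_j-y^{(j)} \prec M^{-1/2}, \qquad u_j'R_j^2u_j-\tr R_j^2 \prec M^{-3/2}/\beta \leq 1/M .
\end{align*}
By the Sherman--Morrison formula, $y-y^{(j)} = -u_j'R_j^2u_j/(y_j+a_j)$. Thus
\begin{align*}
y-y^{(j)} \prec \frac{d_j}{M}, \qquad y-y^{(j)}+\frac{\tr R_j^2}{y^{(j)}+a_j} \prec \frac{d_j}{\beta M^{3/2}} .
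\end{align*}
The second bound compares $y$ with a variable that does not depend on $u_j$. The Efron--Stein inequality therefore gives $\E|y-\bar y|^2 \leq C(\beta M)^{-2}$.

Next, $n/|y\bar y| \prec M$. For $p>n$ this follows from \eqref{eq:imaginary}. For $p \leq n$ it follows from $|x| \geq \im x/|1+x|$, a case of \eqref{eq:angle}, together with \eqref{eq:deterministic} and \eqref{eq:imaginary}. With \eqref{eq:denominator}, we obtain
\begin{align}\label{eq:lipschitz}
\E|F(y)-F(\bar y)| \leq \E\bigg[|y-\bar y|\bigg\{\frac{n}{|y\bar y|}+\sum_j\frac{1}{|y+a_j||\bar y+a_j|}\bigg\}\bigg] \leq \frac{C}{\beta}.
\end{align}

\textit{Step 3: the mean.} The identity $n+zy = \tr\{B(B-z)^{-1}\} = \sum_jy_j/(y_j+a_j)$ yields
\begin{align*}
F(y) = \sum_j(y_j-y)f_j(y,y_j), \qquad f_j(x,x') := \Big(\frac{1}{x}-\frac{1}{x+a_j}\Big)\frac{1}{x'+a_j}.
\end{align*}
The preceding bounds give $f_j(y,y_j) \prec d_j/\beta$ and
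\begin{align*}
f_j(y,y_j)-f_j(y^{(j)},y^{(j)}) \prec \frac{d_j^2}{\beta^2M}+\frac{d_j^2}{\beta\sqrt{M}} \leq \frac{2d_j^2}{\beta\sqrt{M}} .
\end{align*}
Hence the $j$th term of $F(y)$ differs by $\prec d_j^2/(\beta M)$ from $(y_j-y^{(j)})f_j(y^{(j)},y^{(j)})$, which has mean zero given the other rows. Summing gives $|\E F(y)| \leq C/\beta$, and \eqref{eq:lipschitz} then gives $\E|F(y)| \leq C/\beta$. By \eqref{eq:deterministic}, $\sqrt{\gamma}|y|^2 \leq C\beta$ in both regimes, so the claim follows from \eqref{eq:F}.
\end{proof}

The last lemma is deterministic. Let $\mathcal{U} := \{v \in \mathbb{C}^+: |v|>1\}$.

\begin{lemma}\label{lem:stability}
For $A \geq 1$ and $\delta \in (0,1)$ there are a compact $\Gamma \subset \mathcal{U}$ and constants $C,L_0$ with the following property. Let $\theta_1 \geq \cdots \geq \theta_p$ with $\max_{j>k}|\theta_j| \leq A$, let $\vartheta \in [0,\infty)^p$ with $\vartheta_j=0$ for $j>k$, and put $G(v) := \sum_j\{(v-\theta_j)^{-1}-(v-\vartheta_j)^{-1}\}$. Then, for all $L \geq L_0$,
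\begin{align*}
\sum_{j>k}\theta_j^2 \leq \Big\{\frac{\kappa}{(1-\delta)^2}+\delta\Big\}\frac{k}{L^4}+Ce^{(\pi/4+\delta)L}\max_\Gamma|G| .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stability}]
Let $\mathcal{X}$ be the union of the closed unit disc and $\mathbb{R}\cup\{\infty\}$. Its complement in the Riemann sphere consists of $\mathcal{U}$ and its mirror image. Choose $r<1$ with $\pi/(4\sqrt{r})<\pi/4+\delta$, and put $\phi_0(v) := r^{-1}\artanh^2\sqrt{rv}$ on the disc. This function is analytic and satisfies $|\im\sqrt{\phi_0}| \leq \pi/(4\sqrt{r})$. The ratio $\phi_0(v)/v$ equals one at zero, is positive on $[-1,0]$ and is at least one on $[0,1]$. Extend $\phi_0$ continuously to $\mathcal{X}$, with real values no smaller than $\phi_0(-1)$, so that $\phi_0=\phi_0(-1)$ on $[-A,-1]$ and $\phi_0(v) \geq \min\{v,A\}$ for $v \geq 0$.

By Mergelyan's theorem, a function that is continuous on a compact set with finitely many complementary components, and analytic in its interior, is a uniform limit of rational functions with poles off the set \citep[Chapter II]{gamelin}. Let $\phi$ be such an approximant of $\phi_0$. Symmetrizing and subtracting a constant, we may take $\phi$ real on $\mathbb{R}$ with $\phi(0)=0$. By Schwarz's lemma, $(\phi-\phi_0)/v$ is then also uniformly small. For a close enough approximant there is thus $\delta'>0$ such that
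\begin{align*}
&|\im\sqrt{\phi}|<\pi/4+\delta \ \text{ on } \mathcal{X}, && \phi(v) \geq (1-\delta)\min\{v,A\} \ \text{ for } v \geq 0,\\
&\phi<0 \ \text{ on } [-A,0), && \phi(v) \leq (1-\delta)v \ \text{ on } [-\delta',0].
\end{align*}
The set of points of $\mathcal{U}$ where $\phi$ has a pole or $|\im\sqrt{\phi}| \geq \pi/4+\delta$ is compact. Let $\Gamma$ be a smooth Jordan curve in the simply connected domain $\mathcal{U}$ that encloses it.

For $t>0$, the function $f_t := g_t(L^2\phi)$ is analytic on and outside $\Gamma$ and its mirror image $\bar\Gamma$, including at infinity. By Cauchy's formula,
\begin{align*}
\sum_jf_t(\theta_j)-\sum_jf_t(\vartheta_j) = -\frac{1}{2\pi \mathrm{i}}\oint_{\Gamma\cup\bar\Gamma}f_t(v)G(v)\,dv .
\end{align*}
Lemma \ref{lem:extremal} shows that $f_t \geq 0$ on $\mathbb{R}$, $f_t(0)=0$ and $f_t(\vartheta_j) \leq t^2+\kappa$. Writing $\mathcal{E} := e^{(\pi/4+\delta)L}\max_\Gamma|G|$, we obtain, with $C$ independent of $t$,
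\begin{align}\label{eq:key}
\sum_jf_t(\theta_j) \leq (t^2+\kappa)(k+C\mathcal{E}).
\end{align}

If $\theta_{k+1}>0$, take $t=(1-\delta)L^2\theta_{k+1} \leq AL^2$. Then $f_t(\theta_j) \geq t^2$ for $j \leq k$, which cancels the term $kt^2$ in \eqref{eq:key}. If $\theta_{k+1} \leq 0$, let $t \downarrow 0$ instead. In both cases $f_t(\theta_j) \geq (1-\delta)^2L^4\theta_j^2$ whenever $j>k$ and $\theta_j \geq -\delta'$. Hence, for $L \geq 1$,
\begin{align*}
(1-\delta)^2\sum_{j>k,\ \theta_j \geq -\delta'}\theta_j^2 \leq \kappa k/L^4+C\mathcal{E}.
\end{align*}
For the remaining indices we use \eqref{eq:key} with $t=1$. Since $g_1(x)/x^2 \to \infty$ as $x \to -\infty$, we have $f_1(\theta) \geq \delta^{-1}(1+\kappa)L^4\theta^2$ on $[-A,-\delta']$ once $L \geq L_0$. These indices therefore contribute at most $\delta k/L^4+C\mathcal{E}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:test}]
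Take $A$ from Lemma \ref{lem:screen}. For a small $\delta_1>0$, to be chosen in terms of $\delta$, take $\Gamma$ and $L_0$ from Lemma \ref{lem:stability} with $\delta_1$ in place of $\delta$. The map $v \mapsto v+1/v$ takes $\mathcal{U}$ into $\mathbb{C}^+$. Choose $\varepsilon$ so that the image of $\Gamma$ lies in $\mathcal{K}_\varepsilon$, at distance at least $\varepsilon$ from its boundary.

If $\Sigma$ has a regular value, fix one and call it $\sigma_*$. For any regular $\sigma$, the point $z$ corresponding to $(\sigma,\zeta)$ also corresponds to $(\sigma_*,\zeta_*)$, where
\begin{align*}
\zeta_* = (\sigma^2/\sigma_*^2)\zeta+(\sigma^2/\sigma_*^2-1)(n+p)/\sqrt{np}.
\end{align*}
By the last claim of Lemma \ref{lem:screen}, $\sigma/\sigma_*$ is bounded above and below, and $\zeta_*$ stays in a fixed compact subset of $\mathbb{C}^+$ when $\zeta \in \mathcal{K}_\varepsilon$. By \eqref{eq:F}, the two residuals differ only by the factor $\sigma^2/\sigma_*^2$. Lemma \ref{lem:equation} and Markov's inequality thus show that, with probability at least $1-C/b$,
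\begin{align}\label{eq:good}
\max_{\zeta \in \mathcal{K}_\varepsilon}|\Delta\{\zeta;\sigma,\theta(\sigma)\}| \leq b \quad \text{for all regular } \sigma .
\end{align}
This is vacuously true if there is no regular value. We work on the intersection of \eqref{eq:good} with the event of Lemma \ref{lem:screen}, which also has probability at least $1-C/b$. Part \textit{i)} follows by taking $\sigma^2=\lambda_p$ and $\vartheta_j=\theta_j(\sigma)$.

For part \textit{ii)}, let $(\sigma,\vartheta)$ satisfy \eqref{eq:screen} and \eqref{eq:fit}, and rescale so that $\sigma=1$. Then $\sigma$ is regular. Subtracting the residuals in \eqref{eq:fit} and \eqref{eq:good} shows that the function $G$ of Lemma \ref{lem:stability} satisfies $|G\{v(\zeta)\}| \leq 2b$ on $\mathcal{K}_\varepsilon$.

We claim that $v(\mathcal{K}_\varepsilon) \supset \Gamma$. The Cauchy--Schwarz inequality gives $\im y \geq |y|^2\im z/n$, that is, $\im v \geq \im\zeta \geq \varepsilon$. Condition \eqref{eq:screen} gives $\im y \geq c\beta$. If $p>n$, then $v=-\beta(1+1/y)$ is bounded. If $p \leq n$, then $|1+y| \leq C\beta$ by \eqref{eq:deterministic} and $|y| \geq c$ by \eqref{eq:angle}, so $v=-(1+y)/(\beta y)$ is again bounded. Now \eqref{eq:residual} and \eqref{eq:fit} give
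\begin{align*}
|v+1/v-\zeta| \leq C\,\frac{1+\gamma}{p}\Big(b+\frac{2k}{\varepsilon}\Big) \leq \frac{C(b+k)}{N}<\varepsilon
\end{align*}
on $\mathcal{K}_\varepsilon$, if the constant in the theorem is large enough. By Rouch\'e's theorem, for each $v_0 \in \Gamma$ there is $\zeta \in \mathcal{K}_\varepsilon$ with $v+1/v=v_0+1/v_0$. As $1/v_0 \notin \mathbb{C}^+$, this forces $v=v_0$ and proves the claim.

Hence Lemma \ref{lem:stability} applies with $\max_\Gamma|G| \leq 2b$. On the other hand,
\begin{align*}
\sum_{j>k}\theta_j^2 \geq \frac{1}{\gamma}\min_{s \in \mathbb{R}}\sum_{j>k}(s\lambda_j-1)^2 = n\Big(1-\frac{k}{p}\Big)\frac{\tau_k(\Sigma)}{1+\tau_k(\Sigma)} .
\end{align*}
With $L=L_0$, the left-hand side is at most $C(k+b)$. Enlarging the constant in the theorem, we may therefore assume that $\tau_k(\Sigma) \leq \delta_1$ and $k/p \leq \delta_1$. Taking next $L=\max\{L_0,\log(k+2)/(\pi/4+2\delta_1)\}$ gives
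\begin{align*}
n\tau_k(\Sigma) \leq \frac{1+\delta_1}{1-\delta_1}\Big\{\frac{\kappa}{(1-\delta_1)^2}+\delta_1\Big\}\Big(\frac{\pi}{4}+2\delta_1\Big)^4\rho_k+Cb(k+1)^{1-1/C}.
\end{align*}
By Lemma \ref{lem:extremal}, the coefficient of $\rho_k$ is at most $C_*+\delta$ when $\delta_1$ is small enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dimension}]
On the event of Theorem \ref{theo:test}, apply part \textit{i)} with $k=d$ and part \textit{ii)} with $k=\hat d$.
\end{proof}

\end{document}
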